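# Secure Index Coding: A Sunflower Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**—We fix the collection of message subsets that an eavesdropper may hold, let the number of messages and the receivers vary, and ask when the existence of weakly-secure index codes can be characterised. All codes have zero error, zero leakage about each single message, and a common message alphabet of unrestricted size. If the collection is a sunflower, existence is decided by a polynomial-time test, and deterministic scalar-linear codes suffice. For every other fixed collection, existence is undecidable, and some instance has a secure code but no vector-linear one. For nested collections, we show further that a random key is needed in some instance if and only if there are at least three subsets.

## I. Introduction

An index code lets a sender serve several receivers with one broadcast, by exploiting the messages that each receiver already holds [1]. In the secure version of the problem [2], [3], the broadcast is overheard by an eavesdropper who also holds some messages. The sender knows only that their index set belongs to a collection $\mathfrak A$, and must keep each remaining message individually secret. A secure code need not exist, however long the broadcast.

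Ong, Vellambi, Yeoh, Kliewer, and Yuan [3] settled existence when $\mathfrak A$ has one member, and when it consists of all subsets of a given size. In both cases there is a simple test, and deterministic linear codes suffice. They also observed that security against a subset does not imply security against a smaller subset. So the sender's uncertainty matters even when the eavesdropper knows very little. This raises the question studied here: *for which eavesdroppers does the problem remain simple, whatever the receivers are?*

### A. Contributions of this paper and related work

We answer this question for every fixed $\mathfrak A$. The number of messages may grow, so there may be messages outside every member of $\mathfrak A$. Several receivers may want the same message. Call $\mathfrak A$ a *sunflower* if all pairs of distinct members have the same intersection.

*1) Existence of secure index codes:* For sunflowers, we give a necessary and sufficient condition that can be checked in polynomial time (Theorem 1). This covers every eavesdropper with two subsets. For every other fixed $\mathfrak A$, existence is undecidable (Theorem 2). The smallest such case is
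$$\mathfrak A=\{\emptyset,\{1\},\{1,2\}\}.$$

Work since [3] has given capacity bounds for one subset [4], and converse bounds and necessary conditions for feasibility under several security constraints [5], [6]. Theorem 2 shows that no computable set of conditions can be complete.

The closest undecidability results are those of Li [7], for network coding and for classical index coding at a prescribed length, and of Kühne and Yashfe [8], for entropic matroids. We follow them in reducing from the word problem for finite groups. Their results make hardness plausible when $\mathfrak A$ grows with the input. Here the length is unconstrained, $\mathfrak A$ is fixed, and the boundary of decidability is found exactly.

*2) Linear vs non-linear codes:* Linear codes are known to be insufficient in network coding [9], and suboptimal in length in classical index coding [10]. We show that for every non-sunflower, linear codes of any length and dimension fail on some instance that has a secure code (Theorem 3). The proof constructs receivers that force a Boolean ring structure on any secure code.

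*3) Random keys:* Whether a key known only to the sender can make security possible was left open in [3]. We determine how small an eavesdropper can be for this to happen. Keys never help against two subsets, or against subsets of size at most one. Against any three or more nested subsets, there is an instance in which one random bit gives a secure code, while no deterministic code is secure over any alphabet (Theorem 5).

## II. Problem Definition and Notation

We use the model of [3]. The messages $\boldsymbol X=[X_1\cdots X_m]$ are independent and uniform on a finite field $\mathcal F_q$. Receiver $i\in[n]$ knows $\boldsymbol X_{\mathcal K_i}$ and wants $\boldsymbol X_{\mathcal W_i}$. The eavesdropper is described by a non-empty collection $\mathfrak A\subseteq 2^{[m]}$. For random variables, the *dependency* $A\to B$ means that $B$ is a function of $A$.

**Definition 1 (Secure index code).** Let $Y$ be a finite-valued key, independent of $\boldsymbol X$. The code $\boldsymbol C=f(\boldsymbol X,Y)$ is *secure* if

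- $(\boldsymbol C,\boldsymbol X_{\mathcal K_i})\to\boldsymbol X_{\mathcal W_i}$ for all $i\in[n]$, and
- $H(X_j\mid\boldsymbol C,\boldsymbol X_{\mathcal A})=H(X_j)$ for all $\mathcal A\in\mathfrak A$ and $j\notin\mathcal A$.

It is *deterministic* if $Y$ is constant. It is *scalar-linear* (respectively, *vector-linear*) if $Y$ is uniform on a vector space and $f$ is linear, both over $\mathcal F_q$ (respectively, over its prime subfield). An instance is *feasible* if it has a secure code for some $q$.

**Definition 2 (Fixed eavesdropper).** Given $\mathfrak A$, name the indices so that $\bigcup\mathfrak A=[m_0]$. An *$\mathfrak A$-instance* has this eavesdropper, any number $m\ge m_0$ of messages, and any receivers.

**Definition 3 (Sunflower).** The *core* of $\mathfrak A$ is $\mathcal S=\bigcap\mathfrak A$, and its *petals* are the sets $\mathcal A\setminus\mathcal S$ for $\mathcal A\in\mathfrak A$. The collection is a sunflower if its petals are pairwise disjoint. An empty petal is allowed.

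Thus $\mathfrak A$ is a sunflower whenever $|\mathfrak A|\le2$, and whenever all its members have size at most one.

## III. Fundamental Properties

We first remove the codeword from the problem, using the conditioning and translation arguments of [10], [11].

A *profile* of an instance is a random vector $\boldsymbol Z\in\mathcal F_q^m$ such that $\boldsymbol Z_{\mathcal K_i}\to\boldsymbol Z_{\mathcal W_i}$ for every $i$, and $Z_j$ is uniform given $\boldsymbol Z_{\mathcal A}$ whenever $\mathcal A\in\mathfrak A$ and $j\notin\mathcal A$. A distribution is *flat* if it is uniform on its support.

**Lemma 1.**

1. For a secure code, the law of $\boldsymbol X$ given any possible value of $\boldsymbol C$ is a profile. It is flat if the code is deterministic. It is uniform on a coset of an additive subgroup if the code is vector-linear.
2. Let $\boldsymbol Z=F(\boldsymbol Z_{\mathcal I},Y)$ be a profile, where $\boldsymbol Z_{\mathcal I}$ is uniform on $\mathcal F_q^{|\mathcal I|}$ and independent of $Y$. Then $\boldsymbol C=\boldsymbol X-F(\boldsymbol X_{\mathcal I},Y)$ is a secure code with key $Y$.

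*Proof:* Both conditions of Definition 1 hold conditionally on each value of $\boldsymbol C$, so the conditional law is a profile. For a deterministic code, it is uniform on a fibre of $f$. For a vector-linear code, it is the projection of the uniform law on a coset.

In part 2, $\boldsymbol C_{\mathcal I}=\boldsymbol 0$, and the other coordinates of $\boldsymbol C$ are jointly uniform and independent of $(\boldsymbol X_{\mathcal I},Y)$. Hence, given $\boldsymbol C$, the vector $\boldsymbol X$ is distributed as a known translate of $\boldsymbol Z$. ∎

Taking $\mathcal I=\emptyset$ shows that an instance is feasible if and only if it has a profile.

Our hard instances all have the following form.

**Definition 4 (System).** A *system* is a finite list of dependencies among variables $Z_1,Z_2,V_1,\dots,V_r$. A *solution* is a joint distribution, on alphabets of a common size $q\ge2$, that satisfies the dependencies and makes each triple $(Z_1,Z_2,V_h)$ uniform on $q^3$ values.

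**Lemma 2.** Suppose that $\mathfrak A$ is not a sunflower. From any system one can compute an $\mathfrak A$-instance such that every profile restricts to a solution, and every solution over $\mathcal F_q$ becomes a profile when independent uniform coordinates are appended.

*Proof:* Some index lies in two distinct members $\mathcal A_1,\mathcal A_2$ but not in a third member $\mathcal A_0$. Call this index $1$. After exchanging $\mathcal A_1$ and $\mathcal A_2$ if necessary, there is an index in $\mathcal A_2\setminus\mathcal A_1$. Call it $2$. Add to $[m_0]$ one new message for each $V_h$. For each dependency, create a receiver that knows its left side and wants its right side.

In a profile, security against $\mathcal A_0$ makes $Z_1$ uniform. Security against $\mathcal A_1$ makes $Z_2$ uniform given $Z_1$. Security against $\mathcal A_2$ makes $V_h$ uniform given $(Z_1,Z_2)$.

Conversely, append independent uniform $Z_3,\dots,Z_{m_0}$ to a solution. Then $(\boldsymbol Z_{[m_0]},V_h)$ is uniform for every $h$, which implies all the security conditions. ∎

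## IV. Existence of Secure Index Codes

### A. Sunflowers

Call a partition of $[m]\setminus\mathcal S$ *closed* if, whenever $\mathcal K_i\setminus\mathcal S$ is non-empty and lies in one block, $\mathcal W_i\setminus\mathcal S$ lies in that block too. Start from singletons, and merge blocks whenever this rule requires it. Every merge is forced, so this computes the finest closed partition $\Pi$ in polynomial time. Its blocks play a role like that of the alignment sets in rate-one-half index coding [12], [13].

**Theorem 1.** If $\mathfrak A$ is a sunflower, an instance is feasible if and only if

- (C1) $\mathcal K_i\subseteq\mathcal A$ implies $\mathcal W_i\subseteq\mathcal A$, for all $i\in[n]$ and $\mathcal A\in\mathfrak A$; and
- (C2) every petal is a union of blocks of $\Pi$.

In that case, a deterministic scalar-linear secure code exists over every field with $q\ge m-1$.

*Proof:* We begin with necessity. Let $\boldsymbol Z$ be a profile. If (C1) fails, then $\boldsymbol Z_{\mathcal A}$ determines a coordinate outside $\mathcal A$, which is impossible. This is the obstruction of [3, Proposition 2].

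Every $j\notin\mathcal S$ lies outside some member of $\mathfrak A$, so $H(Z_j\mid\boldsymbol Z_{\mathcal S})=\log q$. Therefore
$$H(Z_j\mid Z_h,\boldsymbol Z_{\mathcal S})=H(Z_h\mid Z_j,\boldsymbol Z_{\mathcal S})\qquad\text{for }h,j\notin\mathcal S.$$
It follows that the relation $(Z_h,\boldsymbol Z_{\mathcal S})\to Z_j$ is an equivalence relation on $[m]\setminus\mathcal S$. By decodability, its classes form a closed partition, so each block of $\Pi$ lies in one class. A block containing both $h\in\mathcal A$ and $j\notin\mathcal A$ would give $\boldsymbol Z_{\mathcal A}\to Z_j$. This proves (C2).

For sufficiency, merge the blocks inside each non-empty petal into one. Since the petals are disjoint, each of them is now a block. There are at most $m\le q+1$ blocks, so we can assign pairwise linearly independent vectors of $\mathcal F_q^2$ to them. Let $\boldsymbol h_j$ be the vector of the block containing $j$, and let $\boldsymbol h_j=\boldsymbol 0$ for $j\in\mathcal S$. Put $Z_j=\langle\boldsymbol h_j,\boldsymbol T\rangle$, with $\boldsymbol T$ uniform on $\mathcal F_q^2$.

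(Decoding) If $\mathcal K_i\subseteq\mathcal S$, then $\mathcal W_i\subseteq\mathcal S$ by (C1). If $\mathcal K_i$ meets exactly one block, then $\mathcal W_i\setminus\mathcal S$ lies in that block. This follows from (C1) if the block is a petal, and from the closedness of $\Pi$ otherwise. If $\mathcal K_i$ meets two blocks, then $\boldsymbol Z_{\mathcal K_i}$ determines $\boldsymbol T$.

(Security) The vector $\boldsymbol Z_{\mathcal A}$ reveals only the linear form of its petal, if there is one. For $j\notin\mathcal A$, the form $Z_j$ is non-zero and is not a multiple of that form.

So $\boldsymbol Z$ is a profile. Apply Lemma 1 with $\mathcal I$ indexing a basis of the span of the $\boldsymbol h_j$. ∎

**Example 1.** Let one receiver know $X_2$ and want $X_1$. The code $X_1+X_2$ is secure against $\{\emptyset\}$, and the code $X_1$ is secure against $\{\{1\}\}$. Against $\{\emptyset,\{1\}\}$, condition (C1) holds but (C2) fails, so no code is secure.

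### B. All other eavesdroppers

We first give dependencies that force an abelian group structure. This is a coordinatisation argument in the tradition of [14], [7], [8], arranged to use only the uniformity provided by Definition 4.

Let $\{0,1,\lambda\}\subseteq\mathcal L\subseteq\mathcal B$ be finite sets of symbols. Take variables $Z_1,Z_2$, and $P_{a,b}$ for $a\in\mathcal L$ and $b\in\mathcal B$. Write $U=P_{0,0}$. Impose the following for all $a,a'\in\mathcal L$ and $b,b'\in\mathcal B$:

- (F1) $(Z_1,P_{a,b})\to P_{a',b}$ and $(Z_2,P_{a,b})\to P_{a,b'}$.
- (F2) $(U,P_{1,0})\to Z_1$, and any two of $U,P_{0,1},P_{0,\lambda}$ determine $Z_2$.
- (F3) $(U,P_{1,1})\to P_{a,a}$.

**Lemma 3.** In any solution of (F1)–(F3), the alphabets can be labelled by an abelian group $G$ so that
$$P_{a,b}=U+\hat a(Z_1)+\hat b(Z_2).\tag{1}$$
Here each $\hat b:G\to G$ fixes $0$, each $\hat a$ with $a\in\mathcal L$ is an endomorphism, $\hat0=0$, and $\hat1=\mathrm{id}$. If the solution also satisfies
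$$(P_{0,b},P_{1,c})\to P_{a,d},\tag{2}$$
then $\hat d=\hat b+\hat a\circ(\hat c-\hat b)$.

*Proof:* (A group) By (F1) and uniformity, $P_{a,b}$ is a bijective function of $U$ for each value of $(Z_1,Z_2)$. Fix one value $(o_1,o_2)$, and relabel every $P_{a,b}$ to equal $U$ there. By (F1),
$$P_{a,0}=\alpha_a^{Z_1}(U),\qquad P_{0,b}=\beta_b^{Z_2}(U),$$
for permutations satisfying $\alpha_a^{o_1}=\beta_b^{o_2}=\mathrm{id}$.

Also, $P_{a,b}=\Phi(Z_1,P_{0,b})=\Psi(Z_2,P_{a,0})$ for some functions with $\Phi(o_1,\cdot)=\Psi(o_2,\cdot)=\mathrm{id}$. Setting $Z_2=o_2$ gives $\Phi(z,\cdot)=\alpha_a^z$. Setting $Z_1=o_1$ gives $\Psi(z,\cdot)=\beta_b^z$. So every $\alpha$ commutes with every $\beta$.

By (F2), the maps $z\mapsto\alpha_1^z(u)$ and $z\mapsto\beta_1^z(u)$ are bijective for each $u$. The $\alpha$'s and the $\beta$'s therefore generate two commuting transitive groups. Such groups are the left and right regular actions of one group $G$. Label $Z_1$ and $Z_2$ by the elements through which $\alpha_1^{Z_1}$ and $\beta_1^{Z_2}$ act. In multiplicative notation,
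$$P_{a,b}=\check a(Z_1)\,U\,\hat b(Z_2),\qquad P_{1,1}=Z_1UZ_2,$$
where all the maps $\check a$ and $\hat b$ fix the identity.

(Commutativity) At $U=1$, (F3) says that $\check a(z)\hat a(z')$ depends only on $zz'$. It therefore equals both $\check a(zz')$ and $\hat a(zz')$. So $\check a=\hat a$ is an endomorphism.

Let $\psi=\hat\lambda$. Since $(U,P_{0,\lambda})\to Z_2$, the map $\psi$ is bijective. If $\psi(z)=z$, then $(U,Z_2)=(1,z)$ and $(z,1)$ give the same value of $(P_{0,1},P_{0,\lambda})$, so $z=1$. Hence $u\mapsto\psi(u)^{-1}u$ is injective, and thus onto $G$.

Now apply (F3) to the points $(Z_1,U,Z_2)=(uzu^{-1},u,1)$ and $(1,u,z)$. This gives
$$\psi(u)\psi(z)\psi(u)^{-1}u=u\psi(z).$$
So every $\psi(u)^{-1}u$ commutes with every $\psi(z)$, and $G$ is abelian. This proves (1).

(The last claim) At $Z_2=z$, $U=-\hat b(z)$, $Z_1=\hat b(z)-\hat c(z)$, both $P_{0,b}$ and $P_{1,c}$ vanish, as they do at the origin. By (2), $P_{a,d}$ vanishes there too, which is the stated identity. ∎

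We use the following theorem of Slobodskoi [15]; see also [8]. *No algorithm decides, given a finite group presentation and a word $\omega$, whether some homomorphism from the presented group to a finite group maps $\omega$ to a non-identity element.*

**Theorem 2.** For every fixed $\mathfrak A$ that is not a sunflower, feasibility of $\mathfrak A$-instances is undecidable. This remains true if only deterministic codes, or only vector-linear codes, are allowed.

*Proof:* Given a presentation and a word $\omega$, introduce symbols $g,\bar g$ for each generator and its inverse, and four symbols $h_1,\dots,h_4$. Consider the equations $g\bar g=1$ for each generator, $\rho=1$ for each relator $\rho$, and
$$h_3(1-\omega)h_4=1-h_1(1-\omega)h_2.\tag{3}$$
By naming subexpressions, rewrite these as equations of the forms $d=ac$ and $d=1-a$. Both have the form $d=b+a(c-b)$, with $b=0$ and $(b,c)=(1,0)$ respectively.

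Let $\mathcal L=\mathcal B$ consist of all these symbols together with $0,1,\lambda$. The system consists of (F1)–(F3) and the dependency (2) for each equation. Convert it to an instance by Lemma 2.

Suppose that the instance is feasible. By Lemma 3, the equations hold for endomorphisms of a non-zero finite abelian group $G$. The generators act as automorphisms and satisfy the relators. Moreover, $\omega$ does not act as the identity, since (3) would then read $0=1$. So $\omega$ survives in the finite group $\mathrm{Aut}(G)$.

Conversely, suppose that $\omega$ survives in a finite group $\Gamma$. Use the regular representation of $\Gamma$ on $\mathcal F_4^{\Gamma}$. There $\omega$ permutes the basis with at most $|\Gamma|/2$ cycles, so $1-\omega$ has rank at least $\lceil|\Gamma|/2\rceil$. Choose a projection $\pi$ of rank $\lceil|\Gamma|/2\rceil$. Both $\pi$ and $1-\pi$ factor through $1-\omega$, which solves (3).

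Let $\lambda$ be a scalar in $\mathcal F_4\setminus\mathcal F_2$. Put $P_{a,b}=U+aZ_1+bZ_2$, with $U,Z_1,Z_2$ independent and uniform. Then (F1)–(F3) hold. So does (2), because
$$P_{a,d}=P_{0,b}+a(P_{1,c}-P_{0,b}).$$
Lemmas 1 and 2 now give a deterministic vector-linear secure code with $q=4^{|\Gamma|}$. ∎

**Corollary 2.1.** If $\mathfrak A$ is not a sunflower, no computable function of $m$ bounds the smallest alphabet needed by feasible $\mathfrak A$-instances.

*Proof:* For a given $q$, the existence of a profile is decidable. There are finitely many supports that respect the dependencies, and on each support the security conditions form a linear program. A computable bound on $q$ would therefore contradict Theorem 2. ∎

## V. Linear vs Non-Linear Secure Index Coding

### A. A system with essentially one solution

Fix $\theta\in\mathcal F_8\setminus\mathcal F_2$. Let $\mathbb K=\mathcal F_8^2$, identified with $\mathcal F_2^6$ through the basis $1,\theta,\theta^2$ in each factor. Let $e$ be the first basis vector, and let $\lambda$ be multiplication by $\theta$.

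Let $\mathcal L$ be the set of $\mathcal F_2$-linear maps of $\mathbb K$. Let $\mathcal B$ be the set of maps $\mathbb K\to\mathbb K$ whose components are Boolean polynomials in $x_1,\dots,x_6$ of degree at most three, with no constant term. The *model* consists of independent uniform $z_1,z_2,u\in\mathbb K$ and the variables
$$p_{a,b}=u+az_1+b(z_2),\qquad a\in\mathcal L,\ b\in\mathcal B.$$
Let $\Sigma$ be the system of all dependencies that hold among $z_1$, $z_2$, and the $p_{a,b}$.

**Lemma 4.** After its alphabets are relabelled, every solution of $\Sigma$ consists of $N$ independent copies of the model, for some $N\ge1$.

*Proof:* (The linear part) The system contains (F1)–(F3), and it contains (2) whenever $d=b+a(c-b)$. Lemma 3 therefore gives $\widehat{ac}=\hat a\hat c$, $\widehat{1-a}=1-\hat a$, and
$$\widehat{(1-\lambda)b+\lambda c}=\widehat{(1-\lambda)b}+\widehat{\lambda c}.$$
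Since $\lambda$ and $1-\lambda$ are invertible, the map $b\mapsto\hat b$ is additive. Thus $G$ is a module over the matrix ring $\mathcal L$. Hence $G=B^6$ for a non-zero $\mathcal F_2$-space $B$, with matrices acting in the usual way. Write $Z_2=(\xi_1,\dots,\xi_6)\in B^6$.

Let $f$ be a Boolean polynomial as above. Multiplying by matrix units shows that $\widehat{fe}=(\hat f,0,\dots,0)$ for a function $\hat f:B^6\to B$. It also shows that $\hat b=(\hat f_1,\dots,\hat f_6)$ when $b=(f_1,\dots,f_6)$. The map $f\mapsto\hat f$ is additive, $\hat f(0)=0$, and $\hat x_i=\xi_i$. Furthermore,
$$\text{if $g$ is a function of $f_1,\dots,f_k$, then $\hat g$ is a function of $\hat f_1,\dots,\hat f_k$.}\tag{4}$$
This is the dependency $(U,P_{0,f_1e},\dots,P_{0,f_ke})\to P_{0,ge}$, read at $U=0$.

(A product on $B$) Below, $i,j,k,l$ denote distinct indices. By (4), $\widehat{x_ix_j}$ depends only on $\xi_i$ and $\xi_j$. Also by (4), the sum $\widehat{x_ix_j}+\widehat{x_ix_l}$ is unchanged when the same $h\in B$ is added to $\xi_j$ and $\xi_l$. So the increment of $\widehat{x_ix_j}$ under $\xi_j\mapsto\xi_j+h$ depends on neither $j$ nor $\xi_j$. It is therefore additive in $h$, and we write it as $\phi_i(\xi_i)h$.

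Computing the mixed second difference of $\widehat{x_ix_j}$ in both orders gives
$$[\phi_i(\xi_i+g)+\phi_i(\xi_i)]\,h=[\phi_j(\xi_j+h)+\phi_j(\xi_j)]\,g.$$
Neither side can depend on $\xi_i$ or $\xi_j$. So this reads $\pi_i(g,h)=\pi_j(h,g)$ for bi-additive maps $\pi_i$. Using a third index shows that the $\pi_i$ coincide and are symmetric. Denote their common value by $g\cdot h$, and put $\gamma_i=\phi_i(0)$. Then
$$\phi_i(g)h=g\cdot h+\gamma_ih,\qquad \widehat{x_ix_j}=\xi_i\cdot\xi_j+\gamma_i\xi_j+\gamma_j\xi_i.\tag{5}$$

(Associativity) The polynomial $x_ix_l+x_ix_jx_k$ is a function of $x_i$ and $x_l+x_jx_k$. Apply (4), and set $\xi_l=\widehat{x_jx_k}$. This gives
$$\widehat{x_ix_jx_k}=\phi_i(\xi_i)\,\widehat{x_jx_k}+(\text{a function of }\xi_i).\tag{6}$$
The increment of (6) under $\xi_k\mapsto\xi_k+h$ is $\phi_i(\xi_i)\phi_j(\xi_j)h$. By symmetry in $i$ and $j$, the maps $\phi_i(g)$ and $\phi_j(g')$ commute for all $g,g'$. Taking differences, we find that the multiplications $h\mapsto g\cdot h$ commute with each other and with every $\gamma_i$. As the product is commutative, it follows that it is associative.

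(Idempotence) As Boolean functions,
$$x_1+x_1x_2+x_1x_3+x_2x_3=(x_1+x_2)(x_1+x_3).$$
By (4), the function on $B^6$ corresponding to this polynomial vanishes at $\xi_1=\xi_2=\xi_3=h$. By (5), its value there is $h+h\cdot h$. So $B$ is a finite Boolean ring, that is, $B\cong\mathcal F_2^N$ with the componentwise product.

(Conclusion) Since $\gamma_i$ commutes with all multiplications, it is multiplication by an element $c_i$. Put $\eta_i=\xi_i+c_i$. By (5), $\widehat{x_ix_j}+\eta_i\eta_j$ is constant. By (6), $\widehat{x_ix_jx_k}+\eta_i\eta_j\eta_k$ is a function of $\xi_i$ alone. By symmetry it is also a function of $\xi_j$ alone, so it is constant.

Hence $\hat f$ and $f(\eta_1,\dots,\eta_6)$ differ by a constant, for every $f$. Relabel $Z_2$ as $(\eta_1,\dots,\eta_6)$, and absorb the constants into the labels of the $P_{a,b}$. ∎

### B. The dichotomy

**Theorem 3.** If $\mathfrak A$ is not a sunflower, some $\mathfrak A$-instance has a deterministic secure code over $\mathcal F_{64}$, but no vector-linear secure code over any field, with or without a key.

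*Proof:* Apply Lemma 2 to $\Sigma$. The model is a function of $(z_1,z_2,u)$, so Lemma 1 gives a deterministic code with $q=64$.

A vector-linear code would give a solution that is uniform on a coset. In such a solution, the number of values of one variable that are compatible with given values of some others does not depend on the given values. This property is unaffected by relabelling.

By Lemma 4, the solution contains the variables $U$, $U+\eta_1e$, and $U+\eta_1\eta_2e$. Given the first two, the third has one possible value when $\eta_1=0$, and $2^N$ possible values when $\eta_1=(1,\dots,1)$. This is a contradiction. ∎

**Theorem 4.** For every fixed $\mathfrak A$, the following are equivalent:

1. $\mathfrak A$ is a sunflower.
2. Feasibility of $\mathfrak A$-instances is decidable in polynomial time.
3. Feasibility of $\mathfrak A$-instances is decidable.
4. The smallest alphabet of a feasible $\mathfrak A$-instance is bounded by a computable function of $m$.
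5. Every feasible $\mathfrak A$-instance has a deterministic scalar-linear secure code.
6. Every feasible $\mathfrak A$-instance has a vector-linear secure code.

*Proof:* For a sunflower, statements 2–6 follow from Theorem 1. For any other collection, they all fail by Theorem 2, Corollary 2.1, and Theorem 3. ∎

**Remark 1.** This is consistent with the simple test of [3] for an eavesdropper holding any $t$ of the $m$ messages, because that collection grows with $m$. Against any two of all the messages, feasibility means that every non-trivial receiver knows at least three messages. Against any two of the *first three* messages, feasibility is undecidable.

## VI. Random Keys for Secure Index Coding

By Theorem 1, keys are never needed against a sunflower. To show that they can be needed otherwise, we construct a system that has a solution but no flat one.

### A. A system without flat solutions

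Define two invertible $\mathcal F_2$-linear maps of $\mathbb K=\mathcal F_8^2$ by
$$\mu_0=\lambda,\qquad \mu_1(v,v')=(v^2,\theta v').$$
Note that $\mu_1e=e$. Let $s,t,d$ be three distinct bits of $z_2$, and let $\mu=\mu_{st}$, where $st$ is the product of the two bits. Let $y$ be a fair bit independent of $(z_1,z_2,u)$. Add four variables to the model:
$$v_1=\mu u,\qquad v_2=\mu u+de,\qquad v_3=u+z_1+sty\,e,\qquad v_4=v_1+v_3.$$

Each of them is uniform given $(z_1,z_2)$. This is immediate except for $v_4$ when $st=1$. In that case its first factor is a translate of $v+v^2+y$, with $v$ uniform on $\mathcal F_8$. Here $v+v^2$ is uniform on the elements of trace zero, and $1$ has trace one, so the sum is uniform. The second factor is uniform and independent of the first.

Let $\Sigma'$ be the system of all dependencies that hold among $z_1,z_2$, the $p_{a,b}$, and $v_1,\dots,v_4$. The enlarged model is a solution of $\Sigma'$.

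**Lemma 5.** The system $\Sigma'$ has no flat solution, for any alphabet size.

*Proof:* Take any solution. By Lemma 4, its $\Sigma$-variables are $N$ copies of the model. Capital letters denote the corresponding $N$-tuples, and operations act on each copy separately. We know nothing yet about the labels of $V_1,\dots,V_4$.

We use the following convention. Next to $p_{a,b}$, a quantity $a'z_1+b'(z_2)$ with $a'\in\mathcal L$ and $b'\in\mathcal B$ carries the same information as the variable $p_{a+a',b+b'}$. So a dependency with some $p_{a,b}$ on its left may mention such quantities, including $s$, $t$, $d$, and $st$. If it holds in the model, then it holds in the solution, though through an unknown function.

*Step 1: The event $T=0$.* We show that $V_1,\dots,V_4$ can be labelled so that, on this event,
$$V_1=\lambda U,\qquad V_2=\lambda U+De,\qquad V_3=U+Z_1,\qquad V_4=V_1+V_3.\tag{7}$$
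The model satisfies
$$(u,st)\to v_1,\qquad (u+d\,\mu^{-1}e,\ st)\to v_2,\tag{8}$$
where $d\,\mu^{-1}e$ has degree three in the bits of $z_2$. So on $T=0$, the variable $V_1$ is a function of $\lambda U$, and $V_2$ is a function of $\lambda U+De$.

Next, let $(v,r)$ be either $(v_3,\ u+z_1)$ or $(v_4,\ u+(1+\lambda)^{-1}z_1)$. In the model, $v$ determines the last three bits of $r$, and given $t=0$ it determines all of $r$.

Call $w\in\mathbb K$ a *selection* if its coordinates are six distinct bits of $(z_1,z_2)$ other than $s$ and $t$, the first three being bits of $z_2$. Let $w'$ be $w$ with its first three coordinates multiplied by $1+t$. Then the model satisfies
$$(r+w,\ t,\ v)\to w'.$$
So on $T=0$, the pair $(R+W,V)$ determines $(R,W)$. The latter takes $q^2$ values on this event, and the former takes at most $q^2$. The correspondence is therefore bijective, and $V$ is a function of $(R,W)$ on $T=0$.

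On this event, $R$ and the eleven bit-tuples of $(Z_1,Z_2)$ other than $T$ vary freely. Each of the eleven is omitted by some selection, so $V$ depends on none of them. Thus $V$ is a function of $R$ alone on $T=0$.

Each of the four functions just found is onto, since $V_h$ is uniform given $(Z_1,Z_2)$. Each is therefore bijective, and relabelling gives (7).

*Step 2: From $T=0$ to the whole support.* Suppose that the left side of a dependency takes all its possible values on $T=0$. Then (7) identifies its function, and that function applies everywhere. We use this three times.

The dependencies $(v_1,v_3)\to v_4$ and $(u+z_1,\ d,\ v_1)\to v_2$ have this property, by (7). Hence, on the whole support,
$$V_4=V_1+V_3,\qquad V_2=V_1+De.\tag{9}$$

For the third use, let $\kappa_s$ multiply the first coordinate of a vector by $1+s$, and fix a selection $w$. The model satisfies
$$(u+z_1+w,\ s,\ v_3)\to\kappa_sw.$$
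On $T=0$, the left side takes all $2^Nq^2$ values. There the function adds its first and third arguments and applies $\kappa_S$. Hence, on the whole support,
$$\kappa_S(V_3+U+Z_1)=0.\tag{10}$$

*Step 3: One exceptional copy.* Let $\epsilon=(1,0,\dots,0)\in\mathcal F_2^N$ and $E=\epsilon e\in\mathbb K^N$. Consider the event $S=T=\epsilon$. By (8), on this event
$$V_1=\sigma(U),\qquad V_2=\tau(U+D\mu^{-1}e)$$
for some functions $\sigma$ and $\tau$. Use (9) with $D=0$ and with $D=\epsilon$, and recall that $\mu_1e=e$. We obtain $\tau=\sigma$ and
$$\sigma(U+E)=\sigma(U)+E.\tag{11}$$

Now suppose that the solution is flat. By (7), each support point with $T=0$ has probability $q^{-3}$. So all support points do, and every variable is a function of $(Z_1,Z_2,U)$.

Fix $(Z_1,Z_2)$ with $S=T=\epsilon$. Being uniform, $V_3$ and $V_4$ are bijective functions of $U$. By (10), the values of $V_3$ at $U$ and at $U+E$ both lie in $U+Z_1+\{0,E\}$. They are distinct, so they differ by $E$. By (11), the values of $V_1$ also differ by $E$. By (9), $V_4$ takes the same value at both points, which is a contradiction. ∎

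The last step rests on the classical fact that the group of order two has no complete mapping [16]. The receivers force a copy of this obstruction into every alphabet.

### B. Eavesdroppers with nested subsets

**Theorem 5.** Let $\mathfrak A$ be totally ordered by inclusion.

1. If $|\mathfrak A|\le2$, every feasible $\mathfrak A$-instance has a deterministic secure code.
2. If $|\mathfrak A|\ge3$, some $\mathfrak A$-instance has a secure code over $\mathcal F_{64}$ whose key is one fair bit, but has no deterministic secure code over any finite alphabet.

*Proof:* Part 1 follows from Theorem 1.

For part 2, let $\mathcal A_0\subsetneq\mathcal A_1\subsetneq\mathcal A_2$ be the three largest members. Apply the construction of Lemma 2 to $\Sigma'$, with $1\in\mathcal A_1\setminus\mathcal A_0$ and $2\in\mathcal A_2\setminus\mathcal A_1$. For $k=1,2$, add a receiver that knows $X_k$ and wants all messages in $\mathcal A_k\setminus\mathcal A_{k-1}$.

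Extend the enlarged model by setting the coordinates in $\mathcal A_k\setminus\mathcal A_{k-1}$ equal to $z_k$, and taking $\boldsymbol Z_{\mathcal A_0}$ uniform and independent of everything else. This is a profile. It is a function of the uniform vector $(\boldsymbol Z_{\mathcal A_0},z_1,z_2,u)$ and the bit $y$. Lemma 1 gives a secure code with key $y$.

A deterministic secure code would give a flat profile; this step does not use the field structure. Condition the profile on a value of $\boldsymbol Z_{\mathcal A_0}$. It remains flat. Each triple in Definition 4 remains uniform, because all three sets contain $\mathcal A_0$. The coordinates in $\mathcal A_2$ are now functions of $(Z_1,Z_2)$, so the variables of $\Sigma'$ form a flat solution. This contradicts Lemma 5. ∎

**Corollary 5.1.** Among eavesdroppers against which some feasible instance requires a random key, the least number of subsets is three, and the least value of $\max_{\mathcal A\in\mathfrak A}|\mathcal A|$ is two. Both are attained by $\{\emptyset,\{1\},\{1,2\}\}$.

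*Proof:* A collection with a smaller value of either parameter is a sunflower. Apply Theorems 1 and 5. ∎

**Remark 2.** Theorem 4 covers every fixed eavesdropper, but Theorem 5 covers only nested ones. For a general non-sunflower, Lemma 2 leaves some messages unconstrained, and the sender might use them as keys, as in [3, Example 1]. We do not know whether every non-sunflower has an instance that requires a key.
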